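# ε-Nets for Large Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_d(\varepsilon)$ be the worst-case size of a smallest ε-net in a range space of VC-dimension at most $d$. This function never drops below $d+1$. We ask how large ε must be for it to equal $d+1$, and prove that the threshold $\varepsilon_d$ satisfies

$$1-\frac{2}{d+2}\le \varepsilon_d\le 1-\frac{2}{3(d+2)}.$$

The main step is a construction giving $f_d(\varepsilon)\ge\max(d+1,\lceil d/\varepsilon\rceil-1)$, a bound that is exact for $d=1$. We also show that $f_d(\varepsilon)=d+\Theta(1+(d/\varepsilon)\log(1/\varepsilon))$, uniformly for $d\ge2$ and $0<\varepsilon<1$. As applications, we find the order of the best constant in the fractional Helly theorem for bounded VC-dimension, and answer a question of Peterzil and Steinmeyer on covering families.

## 1. Introduction

Since the work of Haussler and Welzl [6], the general theory of ε-nets has concentrated on small values of ε; see [12] for a survey. This paper studies the other end of the interval, where every range to be hit contains most of the points.

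A *range space* $(X,R)$ consists of a finite set $X$ of *points* and a family $R$ of its subsets, the *ranges*. The sets $r\cap K$ with $r\in R$ are the *traces* on $K\subset X$. We say that $K$ is *shattered* if all its subsets are traces, and the *VC-dimension* is the maximum size of a shattered set. Given a probability measure μ on $X$, an *ε-net* is a set of points meeting every range $r$ with $\mu(r)>\varepsilon$. We write $f_d(\varepsilon)$ for the maximum size of a smallest ε-net, taken over all range spaces of VC-dimension at most $d$ and all μ. Logarithms are natural unless a base is shown.

The following facts are known. The first is due to Blumer *et al.* [2], and the other two to Komlós, Pach, and Woeginger [9].

**Proposition.**

(a) *There is an absolute constant $C$ such that $f_d(\varepsilon)\le C(d/\varepsilon)\log(1/\varepsilon)$ for $\varepsilon\le\frac12$.*

(b) *If $d\ge2$ and $\gamma<2/(d+2)$, then $f_d(\varepsilon)\ge(d-2+\gamma)(1/\varepsilon)\log(1/\varepsilon)$ for all ε sufficiently small in terms of $d$ and γ.*

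(c) $f_1(\varepsilon)=\max(2,\lceil1/\varepsilon\rceil-1)$ *for all* $0<\varepsilon<1$.

**Example.** Take as ranges the complements of the $d$-element subsets of a large set with the uniform measure. The VC-dimension is $d$, and any $d$ points miss a range. Hence $f_d(\varepsilon)\ge d+1$ for every $\varepsilon<1$.

Alternatively, split a large set into $q$ equal parts, and take as ranges the parts with $d-1$ points deleted. This gives $f_d(\varepsilon)\ge qd$ for $\varepsilon<1/q$, which adds nothing once $\varepsilon\ge\frac12$.

By (c), the function $f_1$ reaches its least value at $\varepsilon=\frac13$. It is natural to ask where this happens in higher dimensions, that is, to estimate

$$\varepsilon_d=\inf\{\varepsilon: f_d(\varepsilon)=d+1\}.$$

Is there a single $\varepsilon<1$ for which $d+1$ points suffice in every dimension? More generally, how many points beyond $d$ does a net need? Bounds such as (a) lose a constant factor and cannot decide this. The lower bound $\lceil d/\varepsilon\rceil-d$ of [9] is at most $d$ when $\varepsilon\ge\frac12$. Later lower bounds, such as those in [7] and [13], concern small ε, while nets with few points have been studied for particular geometric ranges [1].

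We have not seen these questions raised for $f_d$, but two papers treat closely related problems in other language. Matoušek [11] proved a fractional Helly theorem for families of bounded VC-dimension. His counting argument, with the constants tracked, gives $\varepsilon_d\le1-c/d$ for some $c>0$. Peterzil and Steinmeyer [14] asked how large $n$ must be for every family of $s$-subsets of an $n$-set that covers all $k$-subsets to have VC-dimension at least $k$. Their examples of smaller dimension have $n<2s$, and so leave open whether $\varepsilon_d$ tends to 1.

Section 2 shows that the formula in (c) extends to a lower bound in every dimension. In particular, $\varepsilon_d\ge d/(d+2)$. Section 3 proves that this determines $1-\varepsilon_d$ up to a factor of three. In Section 4 we obtain

$$f_d(\varepsilon)-d=\Theta\Bigl(1+\frac d\varepsilon\log\frac1\varepsilon\Bigr)\qquad(d\ge2,\ 0<\varepsilon<1),$$

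with absolute constants. Section 5 treats fixed ε and large $d$; for instance, $f_d(\frac12)$ eventually lies between $2.40d$ and $4.41d$. Section 6 returns to the problems of [11] and [14] and settles both up to absolute constant factors.

## 2. A Lower Bound for Every Dimension

We begin with the construction. As in the second example above, a range is a large set with $d-1$ points deleted. The large sets now have to overlap, and this tends to raise the VC-dimension. We prevent the increase by imposing a ballot condition on the deleted points.

**Theorem 2.1.** *For every $d\ge1$ and $0<\varepsilon<1$,*

$$f_d(\varepsilon)\ge\max(d+1,\lceil d/\varepsilon\rceil-1).$$

*In particular, $f_d(\varepsilon)\ge d+2$ whenever $\varepsilon<d/(d+2)$.*

*Proof.* For integers $T\ge d+2$ and $M\ge1$ we define a range space $S(d,T,M)$. Its point set is the union of $T$ disjoint *blocks* $X_i$ of size $M$, with indices read modulo $T$. For integers $x<y\le x+T$, put

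$$X[x,y)=X_x\cup X_{x+1}\cup\dots\cup X_{y-1}.$$

Call a set $F$ *sparse at $x$* if

$$|F\cap X[x,x+i)|<i\qquad\text{for } i=1,\dots,d.$$

The ranges are the sets $X[x,x+d)\setminus F$, where $x$ is arbitrary and $F$ is a $(d-1)$-element subset of $X[x,x+d)$ that is sparse at $x$. We claim:

(i) *Every set of fewer than $T$ points is disjoint from some range.*

(ii) *The VC-dimension of $S(d,T,M)$ is at most $d$.*

The theorem follows from these claims. The bound $d+1$ was given in Section 1, so we may assume that $T=\lceil d/\varepsilon\rceil-1$ is at least $d+2$. Each range contains $dM-d+1$ of the $TM$ points. Since $d/T>\varepsilon$, its uniform measure exceeds ε when $M$ is large.

Both claims are proved with the same walk. Given a set $K$ of fewer than $T$ points, define $h\colon\mathbb Z\to\mathbb Z$ by $h(0)=0$ and $h(i+1)-h(i)=1-|K\cap X_i|$. Then

$$|K\cap X[x,y)|=(y-x)-(h(y)-h(x)).\tag{1}$$

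Also $h(i+T)=h(i)+T-|K|$, so $h(i)\to\infty$ as $i\to\infty$.

*Proof of (i).* We use the cycle lemma argument of Dvoretzky and Motzkin [3]. Let $x$ be the last place at which $h$ attains its minimum over the nonnegative integers. Then $h(y)>h(x)$ for all $y>x$. By (1), the set $F=K\cap X[x,x+d)$ is sparse at $x$.

If $|F|<d-1$, let $j\le d$ be the largest index with $|F\cap X[x,x+j)|=j-1$. Such an index exists, since $j=1$ qualifies, and it is smaller than $d$. By maximality, $F$ misses $X_{x+j}$, and adding one point of this block keeps $F$ sparse at $x$. Repeat until $|F|=d-1$. The range $X[x,x+d)\setminus F$ then avoids $K$.

*Proof of (ii).* Let $|K|=d+1$, and put $g=T-d-1$, so that $h(i+T)=h(i)+g$. We find a subset of $K$ that is not a trace. The decomposition below is the usual splitting of a parking function [10] into indecomposable pieces.

Call an integer $a$ a *cut* if $h(y)\ge h(a)$ for all $y>a$. The set of cuts is nonempty and has period $T$. The next cut after a cut $a$ is the first place $b$ at which $h$ attains its minimum over $y>a$. Therefore

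$$h(y)>h(b)\quad\text{for } a<y<b,\tag{2}$$

and $h(a)\le h(b)\le h(a+1)\le h(a)+1$.

If $h(b)=h(a)+1$, then $b=a+1$, and we call the interval $[a,b)$ *rising*. Otherwise $h(b)=h(a)$, and we call it *level*. Each period contains exactly $g$ rising intervals. They have length one and $g<T$, so level intervals exist.

If $[a,b)$ is level, then $h(b-1)\ge h(b)$, so $K$ has a point in $X_{b-1}$. Select one such point for every level interval modulo $T$. Let $Q$ be the set of selected points, and put $P=K\setminus Q$. Note that $|P|\le d$.

Suppose that a range $X[x,x+d)\setminus F$ has trace $Q$ on $K$. Then $Q\subset X[x,x+d)$. Moreover $P\cap X[x,x+d)\subset F$, so $P$ is sparse at $x$.

(Case 1) $x$ is not a cut. Then $a<x<b$ for some level interval $[a,b)$. By (1) and (2), the set $X[x,b)$ contains at least $b-x+1$ points of $K$, and exactly one of them belongs to $Q$. Thus $|P\cap X[x,b)|\ge b-x$. In particular $b-x\le d$, and so $P$ is not sparse at $x$.

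(Case 2) $x$ is a cut. Let $b\le x$ be the largest right endpoint of a level interval. Only rising intervals lie between $b$ and $x$, so $x-b\le g$. Consequently

$$x+d\le b-1+T\le x+T-1.$$

The block $X_{b-1}$ therefore lies outside $X[x,x+d)$, although it contains a point of $Q$.

Both cases are impossible, so $K$ is not shattered. □

## 3. Nets with $d+1$ Points

We next show that the threshold in Theorem 2.1 is close to the true one.

**Theorem 3.1.** *If $\varepsilon\ge1-\frac{2}{3(d+2)}$, then $f_d(\varepsilon)=d+1$. Hence*

$$\frac{2}{3(d+2)}\le1-\varepsilon_d\le\frac{2}{d+2}.$$

For $d=1$ the right-hand side is the correct value. We conjecture that it is correct for every $d$, but have not been able to close the factor of three.

Write $[m]=\{1,\dots,m\}$. A *pattern* of a sequence $z=(z_1,\dots,z_m)\in X^m$ is a set of the form $\{i: z_i\in r\}$ with $r\in R$. Two indices carrying the same point are never separated, so the VC-dimension of the family of patterns is at most that of $(X,R)$. Call a nonempty set $J\subset[m]$ a *gap* if $J$ is not a pattern but $J\setminus\{i\}$ is a pattern for every $i\in J$.

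The following lemma is a measure version of the branching argument that Erdős and Lovász [5] used to count covers of a hypergraph.

**Lemma 3.2.** *Suppose that every range has measure at least $1-\delta$, where $0<m\delta<1$. If $z_1,\dots,z_m$ are drawn independently from μ, then the expected number of gaps is less than $m\delta/(1-m\delta)$.*

*Proof.* Fix $J\subset[m]$ with $|J|=j\ge1$, and condition on the points $z_i$ with $i\notin J$. Let $R'$ be the family of ranges avoiding all these points. For each $Y\subset X$, fix a member $r(Y)$ of $R'$ containing $Y$. If there is none, put $r(Y)=X$.

Suppose that $J$ is a gap. Then the points indexed by any proper subset of $J$ lie in a common member of $R'$, but the points indexed by $J$ do not. Choosing one index at a time, we can therefore list $J$ as $i_1,\dots,i_j$ so that

$$z_{i_l}\notin r(\{z_{i_1},\dots,z_{i_{l-1}}\})\qquad\text{for } l=1,\dots,j.$$

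Each chosen index is new, because $r(Y)$ contains $Y$.

For a fixed listing, each of these conditions has probability at most δ given the earlier points. Thus $J$ is a gap with probability at most $j!\,\delta^j$. The expected number of gaps is at most

$$\sum_{j=1}^m\binom mj j!\,\delta^j\le\sum_{j=1}^m(m\delta)^j<\frac{m\delta}{1-m\delta}.\qquad\square$$

*Proof of Theorem 3.1.* Discard the ranges of measure at most ε, and suppose that every set of at most $d+1$ points misses one of the remaining ranges. Put $m=d+2$. We show that every $z\in X^m$ has at least two gaps. This contradicts Lemma 3.2 with $\delta=2/(3m)$.

Fix $l\in[m]$. The other $d+1$ indices are not shattered by the patterns. Hence there is a set $I\subset[m]\setminus\{l\}$ such that neither $I$ nor $I\cup\{l\}$ is a pattern. Some range avoids all $z_i$ with $i\ne l$, so $I\ne\emptyset$.

Let $J$ be minimal among the nonempty subsets of $I$ that are not patterns. If $|J|\ge2$, then $J$ is a gap by minimality. If $J=\{i\}$, take a range avoiding the points with indices other than $i$. Its pattern is not $\{i\}$, so it is empty, and again $J$ is a gap.

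Thus every index $l$ is omitted by some gap. Since gaps are nonempty, there are at least two of them. □

## 4. The Order of $f_d(\varepsilon)-d$

For nets with more than $d+1$ points we count patterns instead of gaps. The next lemma is the argument of Matoušek [11], adapted to sets of arbitrary size. It uses the theorem of Sauer [15] and of Vapnik and Chervonenkis [16]: a family of subsets of $[m]$ with VC-dimension at most $d$ has at most $\sum_{j\le d}\binom mj$ members.

**Lemma 4.1.** *If $f_d(\varepsilon)>t$, then for every $m\ge t$,*

$$\sum_{j=0}^t\binom mj\varepsilon^{m-j}\le\sum_{j=0}^d\binom mj.$$

*Proof.* Take a range space of VC-dimension at most $d$ with no ε-net of size at most $t$, and draw $z_1,\dots,z_m$ independently from μ. Let $I\subset[m]$ have size $j\le t$. Looking only at the points indexed by $I$, choose a range of measure greater than ε that avoids them. With probability at least $\varepsilon^{m-j}$ it contains all the other sample points, and then $[m]\setminus I$ is a pattern. So the left-hand side is at most the expected number of patterns. □

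**Theorem 4.2.** *If $\varepsilon>3^{-1/3}$, then*

$$f_d(\varepsilon)\le\Bigl\lceil\frac{d}{1-3\log_3(1/\varepsilon)}\Bigr\rceil.$$

*Proof.* Let $t$ be the right-hand side. Then $t>d$ and $\varepsilon^{3t}\ge3^{d-t}$. Put $m=4t-1$ and $B_j=\sum_{i\le j}\binom mi$. For $1\le j\le t$ we have $\binom m{j-1}\le\frac13\binom mj$, and hence $B_{j-1}\le B_j/3$. It follows that $B_d\le3^{d-t}B_t$ and

$$\sum_{j=0}^t(t-j)\binom mj=\sum_{j=0}^{t-1}B_j<\frac{B_t}2.$$

By Jensen's inequality,

$$\sum_{j=0}^t\binom mj\varepsilon^{m-j}\ge B_t\,\varepsilon^{m-t+1/2}>B_t\,\varepsilon^{3t}\ge B_d.$$

Lemma 4.1 now gives $f_d(\varepsilon)\le t$. □

For $\varepsilon=1-\delta$ with δ small, Theorems 2.1 and 4.2 place $f_d(\varepsilon)-d$ between $\delta d-1$ and $2.74\,\delta d+1$. Together with the known results for small ε, this covers the whole interval.

**Theorem 4.3.** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge2$ and $0<\varepsilon<1$,*

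$$c_1\Bigl(1+\frac d\varepsilon\log\frac1\varepsilon\Bigr)\le f_d(\varepsilon)-d\le c_2\Bigl(1+\frac d\varepsilon\log\frac1\varepsilon\Bigr).$$

*Proof.* If $\varepsilon\ge\frac56$, then $\lambda=3\log_3(1/\varepsilon)<\frac12$, and Theorem 4.2 gives $f_d(\varepsilon)-d\le1+2\lambda d$. For $\varepsilon<\frac56$, the upper bound follows from part (a) of the Proposition and the monotonicity of $f_d$.

For the lower bound, Theorem 2.1 gives

$$f_d(\varepsilon)-d\ge\max\Bigl(1,\frac{d(1-\varepsilon)}\varepsilon-1\Bigr)\ge\frac13\Bigl(1+d\log\frac1\varepsilon\Bigr).$$

This suffices when ε exceeds any fixed positive constant.

For small ε we need a form of (b) that is uniform in $d$. Take a range space of VC-dimension at most two whose smallest $2\varepsilon$-net has $f_2(2\varepsilon)$ points. Adding the empty range raises its VC-dimension by at most one. For $d\ge3$, take $q=\lfloor d/3\rfloor$ disjoint copies of the resulting space, each of weight $1/q$, and let a new range be a union of one range from each copy. The VC-dimension is at most $3q\le d$.

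An ε-net must be a $2\varepsilon$-net in more than half of the copies, since otherwise it misses a union of measure greater than ε. Therefore $f_d(\varepsilon)\ge(d/10)f_2(2\varepsilon)$, and this also holds trivially for $d=2$. By (b) with $\gamma=\frac13$ in dimension two,

$$f_d(\varepsilon)\ge\frac{d}{60\varepsilon}\log\frac1{2\varepsilon}$$

for all ε below an absolute constant. If that constant is small enough, the claim follows. □

## 5. Fixed ε and Large Dimension

One might hope that Theorem 2.1 is exact for all ε above some absolute constant. The next theorem shows that it is not: for every fixed ε, a random construction does better in high dimensions.

For $x>1$, put

$$G(x)=x\log x-(x-1)\log(x-1)+(x-1)\log(1-\varepsilon).$$

This function increases from 0 on $(1,1/\varepsilon)$ and then decreases to $-\infty$. Let $\psi(\varepsilon)>1/\varepsilon$ be its zero.

**Theorem 5.1.** *For every $0<\varepsilon<1$,*

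$$\frac1\varepsilon<\frac{\log\varepsilon}{\log(1-\varepsilon+\varepsilon^2)}\le\liminf_{d\to\infty}\frac{f_d(\varepsilon)}d\le\limsup_{d\to\infty}\frac{f_d(\varepsilon)}d\le\psi(\varepsilon).$$

At $\varepsilon=\frac12$ the two bounds are $2.409\ldots$ and $4.403\ldots$. We leave open whether the ratio converges.

*Proof.* For the lower bound we choose ranges at random, as in [9], and then allow points to be deleted from them. Fix $p\in(\varepsilon,1)$, and put

$$\rho=1-p+p^2,\qquad a=p^2/\rho,\qquad \gamma=\log\rho/\log p.$$

The weighted inequality of arithmetic and geometric means gives $\rho>p^p$ and $1/\rho=(1-a)+a/p>p^{-a}$. Thus $a<\gamma<p$. The same calculation with ε in place of $p$ proves the first inequality of the theorem.

Fix $\eta>0$, let $t$ be large, and set

$$n=t^2,\quad s=\lfloor(t+1)a\rfloor,\quad v=\lceil(\gamma+\eta)t\rceil,\quad k=\lceil(\gamma+2\eta)t\rceil,$$

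$$w=v-s,\qquad L=\lfloor p^{-w}/4\rfloor.$$

Note that $w\ge\eta t$ for large $t$. Choose subsets $A_1,\dots,A_L$ of an $n$-element set by placing each point in each $A_i$ independently with probability $p$. The ranges are the sets $A_i\setminus F$ with $|F|\le s$. We show that, with probability tending to 1:

(i) *Every range has more than $\varepsilon n$ points.*

(ii) *Every $t$-element set misses a range.*

(iii) *No $k$-element set is shattered.*

*Proof of (i).* Since $s=o(n)$, Chernoff's bound shows that $|A_i|\le\varepsilon n+s$ has probability $e^{-\Omega(t^2)}$. There are only $L=e^{O(t)}$ indices $i$.

*Proof of (ii).* The number $s$ is a mode of the binomial distribution with parameters $t$ and $a$. Hence $A_i$ meets a fixed $t$-set in exactly $s$ points with probability

$$\pi=\binom ts p^s(1-p)^{t-s}=p^{-s}\rho^t\binom ts a^s(1-a)^{t-s}\ge\frac{p^{-s}\rho^t}{t+1}.$$

As $\rho=p^\gamma$, we have $L\pi\ge p^{-\eta t}/(8(t+1))$. So (ii) fails with probability at most $n^te^{-L\pi}$, which tends to 0.

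*Proof of (iii).* Fix a $k$-set $K$. If a $w$-subset of $K$ is the trace of $A_i\setminus F$, then it lies in $A_i$, and $|A_i\cap K|\le v$. When $|A_i\cap K|\le v$, let $Y_i$ be the fraction of the $w$-subsets of $K$ that lie in $A_i$. Otherwise let $Y_i=0$. If $K$ is shattered, then $\sum Y_i\ge1$.

The $Y_i$ are independent, $\mathbb E Y_i\le p^w$, and $0\le Y_i\le b$, where $b=(v/k)^w$. Using $e^y\le1+2y$ on $[0,1]$, we get

$$\operatorname{Prob}\Bigl(\sum Y_i\ge1\Bigr)\le e^{-1/b}\prod_i\mathbb E\,e^{Y_i/b}\le e^{-1/b}\Bigl(1+\frac{2p^w}b\Bigr)^L\le e^{-1/(2b)}.$$

Since $1/b$ grows exponentially with $t$, a union bound over the at most $n^k$ sets $K$ proves (iii).

Given a large $d$, take $t=\lfloor d/(\gamma+2\eta)\rfloor$. Then $k\le d$, and so $f_d(\varepsilon)>t$. Letting $\eta\to0$ and $p\to\varepsilon$ gives the lower bound.

For the upper bound, fix $x>\psi(\varepsilon)$, and put

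$$t=\lceil xd\rceil,\quad u=t-d,\quad \delta=1-\varepsilon,\quad l=\lfloor u/\delta\rfloor,\quad m=d+l.$$

Since $x>1/\varepsilon$, we have $m\ge\max(2d,t)$. If $f_d(\varepsilon)>t$, Lemma 4.1 gives $\binom mt\varepsilon^{l-u}\le(d+1)\binom md$. By the identity $\binom mt\binom td=\binom md\binom lu$, this becomes

$$\binom lu\delta^u\varepsilon^{l-u}\le(d+1)\binom td\delta^u.$$

Here $u=\lfloor(l+1)\delta\rfloor$ is a mode of the binomial distribution with parameters $l$ and δ, so the left-hand side is at least $1/(l+1)$. The right-hand side is $\exp(dG(x)+o(d))$, and $G(x)<0$. This is impossible for large $d$. □

## 6. Fractional Helly Constants and Covering Families

Finally, we translate our results into the settings of [11] and [14].

A family of sets has *dual VC-dimension* at most $d$ if no $d+1$ of its members have all $2^{d+1}$ cells of their Venn diagram nonempty. Consider such families with $n\ge d+1$ members, in which at least $\alpha\binom n{d+1}$ of the $(d+1)$-tuples have a common point. Let $\beta_d(\alpha)$ be the largest β such that there is always a point in at least $\beta n$ members. Matoušek [11] proved that $\beta_d(\alpha)>0$.

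For convex sets in $\mathbb R^d$, the corresponding optimum is $1-(1-\alpha)^{1/(d+1)}$, by a theorem of Eckhoff [4] and Kalai [8]. The two functions turn out to agree to first order as $\alpha\to0$, and to differ by a factor of order $d$ at $\alpha=1$.

**Theorem 6.1.** *For $d\ge1$ and $0<\alpha\le1$,*

$$\frac{\alpha}{(1+\alpha)(d+1)}\le\beta_d(\alpha)\le\min\Bigl(1-(1-\alpha)^{1/(d+1)},\ \frac2{d+2}\Bigr).$$

*In particular, $\beta_d(\alpha)=\Theta(\alpha/d)$ with absolute constants.*

*Proof.* Given sets $C_1,\dots,C_n$, associate with each point $y$ the range $\{i:y\notin C_i\}$ on $[n]$. Every range space arises in this way, and its VC-dimension is the dual VC-dimension of the family. A subfamily has a common point exactly when its index set misses a range.

Suppose that each point lies in at most $\delta n$ sets, and put $c=(d+1)\delta$. We may assume $c<1$. Draw $d+1$ indices independently and uniformly. They can be extended to a uniformly random $(d+1)$-set, so they miss a range with probability at least α. When this happens the empty set is a pattern. Some index set is not a pattern, and a minimal one is then a gap. Lemma 3.2 gives $\alpha<c/(1-c)$, which proves the lower bound.

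In $S(d,d+2,M)$, every $d+1$ points miss a range, and each range omits $2M+d-1$ of the $(d+2)M$ points. Letting $M\to\infty$ gives $\beta_d(\alpha)\le2/(d+2)$.

The remaining bound is trivial for $\alpha=1$. For $\alpha<1$ we use the abstract form of the standard example for convex sets. Fix $b<1$ with $b>1-(1-\alpha)^{1/(d+1)}$, and a set $Y\subset[n]$ of size $\lfloor(1-b)n\rfloor$. The ranges $Y\setminus F$ with $|F|\le d$ have VC-dimension at most $d$, and each omits at most $bn+d+1$ points. Every $(d+1)$-set not contained in $Y$ misses a range. The fraction of such sets tends to $1-(1-b)^{d+1}>\alpha$ as $n\to\infty$. Hence $\beta_d(\alpha)\le b$. □

Call a family *$k$-covering* if every $k$-subset of the ground set lies in one of its members. Let $\operatorname{Stab}(k,s)$ be the least $n_0\ge s$ such that, for all $n\ge n_0$, every $k$-covering family of $s$-subsets of $[n]$ has VC-dimension at least $k$. Peterzil and Steinmeyer showed that dimension at most $k$ is always attainable and that $\operatorname{Stab}(k,s)\le k^2\binom sk+k$. They asked for the true rate of growth [14, Question 3.8].

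**Theorem 6.2.** *For $2\le k\le s$,*

$$\tfrac12(k+1)(s-k+1)<\operatorname{Stab}(k,s)\le6k(s-k+1).$$

*Proof.* Put $M=\lfloor(s-k+2)/2\rfloor$, and take the complements of the ranges of $S(k-1,k+1,M)$. By Section 2, they form a $k$-covering family of VC-dimension less than $k$ on $(k+1)M$ points. Their common size is $2M+k-2$, which equals $s$ or $s-1$. In the latter case, add one new point to the ground set and to every member; both properties are preserved. Since $M\ge(s-k+1)/2$, the lower bound follows.

For the upper bound, let $n\ge6k(s-k+1)$, and take any $k$-covering family of $s$-subsets of $[n]$. We argue as in Lemma 4.1, now drawing $m=4k-1$ points without replacement. For any $k$ positions in the sample, choose a member containing the corresponding points, without looking at the other positions. It contains a further sample point with probability at most

$$\frac{(3k-1)(s-k)}{n-k}\le\frac12.$$

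Thus some $m$-element set carries at least $\frac12\binom mk$ distinct traces. On the other hand, $\binom m{j-1}\le\frac13\binom mj$ for $j\le k$, so

$$\sum_{j=0}^{k-1}\binom mj<\frac12\binom mk.$$

The family therefore has VC-dimension at least $k$. □
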